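# Discretizing the Data Can Destroy Membership Inference Security: The Exact Threshold for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership inference attacks (MIAs) try to decide whether a given point was used to train a model. Aubinais, Gassiat and Piantanida bounded the success of the best attack for functions of empirical means and for discrete data, and suggested discretization as a way to gain security. This article locates the limits of these conclusions on one of their examples, least squares. On Gaussian data in dimension $d$, least squares is secure once the sample size satisfies $n\gg d$. We prove that after the data are rounded to a grid, coarse or polynomially fine, its security is $2\Phi(-d/\sqrt{8n})+o(1)$. For $d\log d\ll n\ll d^2$, rounding therefore takes the security from $1-o(1)$ to $o(1)$. The cause is arithmetic: the $d$ rational coefficients determine the entire Gram matrix. The attack is information-theoretic and reads $O(d\log d)$ bits of each coefficient. Order $d$ bits are necessary.

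## 1 Introduction

A released model can disclose who contributed to its training set, and membership inference attacks are the standard way to measure this risk (Shokri et al., 2017; Yeom et al., 2018). Aubinais, Gassiat and Piantanida (2023), henceforth AGP, define the security of a learning procedure through the best of all attacks. They prove security $1-O(n^{-1/2})$, under suitable assumptions, in two situations. The first concerns procedures $F(\frac1n\sum_iL(z_i))$, with least squares as an example. The second concerns arbitrary procedures on discrete data, and leads them to propose discretization as a protective measure.

Both results invite an improvement. The proof of the first discards $F$ and lets the attacker see the whole empirical mean. For least squares this replaces $d$ coefficients by about $d^2/2$ statistics, which looks wasteful. The second concerns the worst procedure, whereas a practitioner wants to know that discretizing will not harm the procedure actually in use.

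We show that neither improvement is available. On discretized data, discarding $F$ loses asymptotically nothing, and the sample size needed for security rises from order $d$ to order $d^2$.

### 1.1 Contributions

- **Reconstruction of the Normal Equations.** For a broad class of integer data, including binary data, the least squares estimator determines $X^\top X$ and $X^\top y$ with probability tending to one (Theorem 3). The main step is that its common denominator equals $\det(X^\top X)$ up to a factor bounded in probability (Theorem 2).

- **Exact Security after Discretization.** For rounded Gaussian data we find the limiting security for every weighting of the two types of error (Theorem 6). The best advantage has order $\min(1,d/\sqrt n)$, against $O(\sqrt{d/n})$ before rounding. The limit does not depend on the grid.

- **The Role of Output Precision.** The loss of security persists when the coefficients are rounded to $O(d\log d)$ bits. This is optimal up to the logarithm (Proposition 9).

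### 1.2 Related Works

**Attacks on Means and on Regression.** Sankararaman et al. (2009) derived the Gaussian error curve for attacks on the means of independent attributes, and Dwork et al. (2015) made the inner-product attack robust. Once we have the Gram matrix, we apply that attack to products of features. Similar quadratic statistics appear in lower bounds for private covariance estimation (Kamath et al., 2022).

For linear regression, Tan et al. (2022) treat the overparameterized Gaussian model. Dorseuil et al. (2026) treat the underparameterized one, where a typical point has a leave-one-out loss gap of order $d/n$. Aubinais et al. (2025) study quantization of the parameters. We know of no earlier result showing that least squares can be insecure on light-tailed, well-conditioned data with $n\gg d$.

**Information in Exact Numbers.** Low-order digits are a known source of leakage (Mironov, 2012), and lattice methods can extract many integer unknowns from one precise observation (Gamarnik and Zadik, 2018). Computer algebra uses the denominator of $G^{-1}b$, for random $b$, to find a large factor of $\det G$ (Abbott et al., 1999). Exact rational regression coefficients are the output of some encrypted training protocols (Giacomelli et al., 2018).

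**Random Integer Matrices.** Nguyen and Wood (2022a,b) control cokernels at all primes simultaneously for matrices with independent entries, and for symmetric and Laplacian models. We borrow their division of the primes into three ranges and their column-by-column treatment of large primes. Their theorems do not cover Gram matrices, whose entries are dependent. Our count for intermediate primes combines the sumset argument of Halász (1977) with the container method, which Campos et al. (2021) used for random symmetric matrices.

## 2 Background and Problem Setup

Let $z_0,z_1,\dots,z_n$ be i.i.d. with law $P$. A symmetric learning procedure $\mathcal A$ maps $z_1,\dots,z_n$ to $\hat\theta$. An MIA is a measurable map $\phi$ with values in $\{0,1\}$, which may depend on $P$, $n$ and $\mathcal A$. The following is AGP's definition, written in terms of their weight $\gamma>0$.

**Definition 1 (Membership Inference Security).**
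$$
\mathrm{Sec}_{\gamma,n}(P,\mathcal A)=\frac1{\min(1,\gamma)}\inf_\phi\Big\{\gamma\,\mathbb P\big(\phi(\hat\theta,z_0)=1\big)+\mathbb P\big(\phi(\hat\theta,z_1)=0\big)\Big\}.
$$

The best advantage $\Delta_n=1-\mathrm{Sec}_{1,n}$ is the total variation distance between the laws of $(\hat\theta,z_0)$ and $(\hat\theta,z_1)$. Pinsker's inequality gives
$$
\min(1,\gamma)\,(1-\mathrm{Sec}_{\gamma,n})\le\Delta_n\le\sqrt{I(\hat\theta;z_1)/2}. \tag{1}
$$

From now on $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$. Put
$$
G=\sum_{i=1}^nx_ix_i^\top,\qquad b=\sum_{i=1}^ny_ix_i .
$$
The procedure $\mathrm{LS}$ returns $\hat\beta=G^{-1}b$, or $0$ if $G$ is singular. It is unchanged when all the data are multiplied by the same constant, so data on a grid can be treated as integers.

Limits are taken in the regime
$$
d\to\infty,\qquad \frac n{d\log d}\to\infty,\qquad n\le d^A, \tag{R}
$$
where $A$ is an arbitrary constant. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\Phi$ for the standard normal distribution function. The positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses.

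## 3 Least Squares Reveals Its Normal Equations

In this section $P$ is supported on $\mathbb Z^{d+1}$. Anyone who sees $\hat\beta$ knows the lattice
$$
\Lambda=\{v\in\mathbb Z^d:\ v\cdot\hat\beta\in\mathbb Z\}.
$$
The normal equations $G\hat\beta=b$ show that $\Lambda$ contains the columns of $G$. We prove that these columns generate nearly all of it, under two hypotheses.

**Hypothesis (H1).** A sample can be written as $z=(a_j+\eta_j\varepsilon_j)_{j\le d+1}$, where $(a,\eta)\in\mathbb Z^{d+1}\times\{0,1\}^{d+1}$ is random and $\varepsilon$ is uniform on $\{0,1\}^{d+1}$ and independent of $(a,\eta)$. For a fixed $\alpha>0$, we have $\mathbb P(\eta_j=\eta_k=1)\ge\alpha$ for all $j\ne k$.

**Hypothesis (H2).** With probability tending to one, all entries of the training set are bounded by a fixed power of $d$.

Hypothesis H1 asks for a little randomness at the scale of the grid. It does not require a linear model or independent features.

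**Theorem 2 (Little cancellation).** *Assume (R), H1 and H2. Then $G$ is invertible with probability tending to one, and the index $[\Lambda:G\mathbb Z^d]$ is bounded in probability.*

The index of $\Lambda$ in $\mathbb Z^d$ is the least common denominator of $\hat\beta$. Theorem 2 thus says that only a bounded factor cancels in Cramer's rule.

**Theorem 3 (Reconstruction).** *Assume in addition that, for a deterministic matrix $\bar G$,*
$$
\max_j|(G-\bar G)e_j|\,/\,\lambda_{\min}(G)\to0\quad\text{in probability.} \tag{2}
$$
*Let $\hat G$ be the matrix whose $j$-th column is a point of $\Lambda$ nearest to $\bar Ge_j$. Then, with probability tending to one, $\hat G=G$ and $\hat G\hat\beta=b$.*

**Remark 4 (Ridge regression).** Both theorems remain true with $G+\lambda I$ in place of $G$, for any integer $0\le\lambda\le d^A$. The shift only adds a deterministic phase to the Fourier coefficients in Appendix A.

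**Example 1 (Rounded Gaussian data).** Let $P_0$ be the law of $(\tilde x,\ \beta_*\cdot\tilde x+\zeta)$, where $(\tilde x,\zeta)\sim\mathcal N(0,I_{d+1})$ and $|\beta_*|\le1$. Let $P_\delta$ be obtained by rounding every coordinate to the nearest multiple of $\delta$. For $d^{-A}\le\delta\le1$, the rescaled data satisfy H1, H2 and (2) with $\bar G=\mathbb EG$.

**Example 2 (Binary data).** The same holds when $x$ is uniform on $\{0,1\}^d$, $y\in\{0,1\}$, and $\mathbb P(y=1\mid x)$ is any function bounded away from $0$ and $1$.

Appendix A contains the proofs for this section.

## 4 Discretization Squares the Required Data Size

We now compare $P_0$ with $P_\delta$. AGP show that least squares has zero security on continuous data when $n<d$. A standard computation shows that $n\gg d$ suffices.

**Proposition 5 (Before discretization).** *For $n\ge d+3$,*
$$
\Delta_n(P_0,\mathrm{LS})\le\frac12\sqrt{\frac d{n-d-2}} .
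$$

For the problem of testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, the quantity in Definition 1 equals
$$
\Psi_\gamma(\mu)=\frac{1}{\min(1,\gamma)}\left[\gamma\,\Phi\Big(-\frac\mu2-\frac{\log\gamma}\mu\Big)+\Phi\Big(-\frac\mu2+\frac{\log\gamma}\mu\Big)\right].
$$
It extends continuously by $\Psi_\gamma(0)=1$ and $\Psi_\gamma(\infty)=0$. Our main result is the following.

**Theorem 6 (After discretization).** *Assume (R) and $d^{-A}\le\delta\le1$. For every fixed $\gamma>0$,*
$$
\mathrm{Sec}_{\gamma,n}(P_\delta,\mathrm{LS})=\Psi_\gamma\Big(\frac d{\sqrt{2n}}\Big)+o(1). \tag{3}
$$
*For $\gamma=1$ the right-hand side is $2\Phi(-d/\sqrt{8n})+o(1)$. Moreover, for $d$ large,*
$$
c\min\Big(1,\frac d{\sqrt n}\Big)\le\Delta_n(P_\delta,\mathrm{LS})\le C\min\Big(1,\frac d{\sqrt n}\Big). \tag{4}
$$
*The lower bound in (3) and the upper bound in (4) hold for every procedure that is a function of $(G,b)$.*

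In particular, if $n=o(d^2)$, then
$$
\mathrm{Sec}_{\gamma,n}(P_0,\mathrm{LS})\to1\qquad\text{and}\qquad\mathrm{Sec}_{\gamma,n}(P_\delta,\mathrm{LS})\to0 .
$$

**Remark 7 (Empirical means).** On rounded data, least squares is asymptotically the least secure of all functions of $(G,b)$. The data processing step behind AGP's Section 5.1 is therefore tight here, although it passes from $d$ numbers to $d(d+3)/2$. No bound $\Delta_n\le o(d)/\sqrt n$ can hold for least squares uniformly over well-conditioned sub-Gaussian data.

**Remark 8 (Discrete data).** Theorem 6 is consistent with AGP's Section 5.2, because their diversity constant is exponential in $d$ for $P_\delta$. By data processing, discretization never lowers the security of the worst procedure. For a fixed procedure, it can lower the security from nearly one to nearly zero.

The next result describes how much of the output the attacker must read.

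**Proposition 9 (Output precision).** *Theorem 6 still holds when each coefficient is rounded to $Cd\log d$ binary places, for a suitable $C$. Conversely, a symmetric procedure that releases $d$ numbers of $\kappa$ bits each satisfies $\Delta_n\le\sqrt{\kappa d/(2n)}$ for every $P$.*

For $n\ge d^2$, the rate (4) thus requires $\kappa\ge cd$. Appendix B contains the proofs for this section.

## 5 Summary and Discussion

Counting parameters gives the right security threshold for least squares on Gaussian data, and the wrong one after rounding. On rounded data the estimator is, with high probability, a lossless encoding of the normal equations. Its security is then governed by their dimension, through formula (3).

The result has two limitations. First, it concerns exact or very precise outputs. Proposition 9 shows that coefficients stored in a fixed number of bits are secure for $n\gg d$, so a procedure that discretizes its input should also round its output.

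Second, the attack solves closest vector problems in dimension $d$. AGP's definition allows this, but we do not claim an efficient algorithm. Recovering $G$ from $\Lambda$ resembles recovering the secret basis in the cryptosystem of Goldreich et al. (1997). Whether a polynomial-time attack succeeds for some $n$ between $d^{1+\epsilon}$ and $d^2$ is left open.

## Appendix A. Proofs of Section 3

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. For $t\in\mathbb T^k$, let $\|t\|$ be the largest distance from a coordinate of $t$ to $\mathbb Z$. We use the inequality $|\cos\pi t|\le1-4\|t\|^2$.

Let $W$ be the $n\times(d+1)$ data matrix, represented as in H1. Call row $i$ *free at $j$* if $\eta_{ij}=1$. By Hoeffding's inequality and H2, with probability tending to one the variables $(a_{ij},\eta_{ij})$ have two properties:

1. For all $j\ne k$, at least $\alpha n/2$ rows are free at both $j$ and $k$.
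2. Whatever the coins $\varepsilon_{ij}$, the rows of $W$ and of $W^\top W$ have $\ell^1$ norm at most $N$, a fixed integer power of $d$.

Until the end of the proof of Theorem 2 we condition on such values, so that only the coins are random. All estimates are uniform in the conditioning.

Define
$$
\Gamma=\{t\in\mathbb T^d:\ Gt=0,\ b\cdot t=0\}.
$$
When $G$ is invertible, $v\mapsto G^{-1}v$ induces an isomorphism $\Lambda/G\mathbb Z^d\to\Gamma$. We must therefore bound $|\Gamma|$.

### A.1 A First Moment Bound

Let $Z_q$ be the number of elements of order exactly $q$ in $\Gamma$. Call $w\in(\mathbb Z/q)^{d+1}$ *admissible* if $w_{d+1}=0$ and $\gcd(w_1,\dots,w_d,q)=1$. Then $Z_q$ counts the admissible $w$ with $W^\top Ww=0$. Fourier inversion gives
$$
\mathbb EZ_q=q^{-(d+1)}\sum_{w\text{ admissible}}\ \sum_{u\in(\mathbb Z/q)^{d+1}}\ \prod_{i=1}^n\mathbb E\,e\Big(\frac{(u\cdot z_i)(w\cdot z_i)}q\Big).
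$$

Put $\theta_{jk}=(u_jw_k+u_kw_j)/q$. Consider a row that is free at $j$ and $k$, with $j\ne k$, and fix its other coins. Its phase has the form $c_0+c_1\varepsilon_j+c_2\varepsilon_k+\theta_{jk}\varepsilon_j\varepsilon_k$. The mean over these two coins has modulus at most
$$
\tfrac12\big(|\cos\pi c_1|+|\cos\pi(c_1+\theta_{jk})|\big)\le1-\|\theta_{jk}\|^2 .
$$
Let $R_q(\tau)$ be the number of pairs $(w,u)$ with $w$ admissible and $\|\theta_{jk}\|<\tau$ for all $j\ne k$. By property 1,
$$
\mathbb EZ_q\le q^{-(d+1)}R_q(\tau)+q^de^{-\alpha n\tau^2/2}. \tag{5}
$$

**Lemma 10 (Bounded orders).** *For fixed $q\ge2$, $\mathbb EZ_q\le2/q+o(1)$.*

*Proof.* Take $\tau=1/q$. The pairs counted satisfy $u_jw_k+u_kw_j=0$ for all $j\ne k$.

Each admissible $w$ allows at most $q$ vectors $u$. Indeed, modulo each maximal prime power dividing $q$, some $w_j$ is a unit, and then $u_j$ determines $u$.

If $w_j=w_k=w_l=1$ for three distinct indices, then $u_j+u_k=u_j+u_l=u_k+u_l=0$. Hence $2u_j=0$, and at most two vectors $u$ are possible. All but $o(q^d)$ admissible $w$ have three such indices. So $R_q(1/q)\le(2+o(1))q^d$, and (5) concludes. ∎

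**Lemma 11 (Intermediate primes).** *Let $Q=d^3N^{12}$. For $d$ large, $\mathbb EZ_p\le2/p$ for all primes $11\le p\le Q$.*

*Proof.* Take $\tau=10^{-4}$. Equip $\mathbb F_p^2$ with the nondegenerate form $\langle(w,u),(w',u')\rangle=wu'+uw'$, and write $\omega\sim\omega'$ if $\|\langle\omega,\omega'\rangle/p\|<\tau$. A pair counted by $R_p(\tau)$ is a sequence $\omega_j=(w_j,u_j)$, $j\le d+1$, with $\omega_j\sim\omega_k$ for $j\ne k$.

For a set of indices $I$, let $B_I=\{\omega:\omega\sim\omega_i\text{ for all }i\in I\}$. Start from $I=\emptyset$, and add an index $j$ as long as there is one with $|B_{I\cup\{j\}}|<(1-\tau)|B_I|$. Since $0\in B_I$, the process stops with $|I|\le2\tau^{-1}\log p$. Put $B=B_I$ and
$$
V=\{\omega:\ \omega\sim\omega'\text{ for at least }(1-\tau)|B|\text{ elements }\omega'\in B\}.
$$
The sets $B$ and $V$ are determined by $(\omega_i)_{i\in I}$. Every $\omega_j$ lies in $V$, and those with $j\notin I$ also lie in $B$.

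*Case 1: $|B\cap V|\le p/2$.* Choosing first $I$ and $(\omega_i)_{i\in I}$, and then the other terms, we find at most $(dp)^{C\log p}(p/2)^{d+1}$ such sequences.

*Case 2: $|B\cap V|>p/2$.* For $\omega\in V$, the average of $\|\langle\omega,\omega'\rangle/p\|$ over $\omega'\in B$ is at most $2\tau$. Let $V'$ be the $40$-fold sumset of $V$. For $\omega\in V'$ the average is at most $80\tau$, so
$$
\Big|\frac1{|B|}\sum_{\omega'\in B}e(\langle\omega,\omega'\rangle/p)\Big|\ge1-160\pi\tau\ge\frac12 .
$$
By Parseval's identity, the squares of the left-hand side sum to $p^2/|B|$ over $\omega\in\mathbb F_p^2$. Thus $|V'|\le4p^2/|B|<8p$.

Let $H$ be the stabilizer of $V'$. Kneser's theorem (Nathanson, 1996, Chapter 4) states that
$$
|V'|\ge40\,|V+H|-39\,|H| .
$$
The subgroup $H$ is not trivial, since $20p-39\ge8p$. It is not the whole plane, since $p^2\ge8p$. So $H$ is a line, and the inequality forces $|V+H|=p$. As $0\in V$, we get $V\subseteq H$. All the $\omega_j$ therefore lie on one line through the origin.

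If this line is a coordinate axis, then $u=0$ because $w\ne0$. This accounts for at most $p^d$ sequences. On any other line the form is nonzero. After choosing an index $i$ and a value $\omega_i\ne0$, each other term has at most $2\tau p+1\le p/2$ possible values. This accounts for at most $(d+1)p^2(p/2)^d$ sequences.

Inserting these counts in (5) gives
$$
\mathbb EZ_p\le\frac1p+e^{C\log^2d}\,2^{-d}+e^{Cd\log d-cn}.
$$
By (R), the last two terms are $o(1/Q)$. ∎

### A.2 Large Primes

**Lemma 12.** *With probability tending to one, $G$ is invertible and $\Gamma$ has no element of prime order greater than $Q$.*

*Proof.* For $1\le k\le d$, let $X_k$ consist of the first $k$ columns of $W$. Put $G_k=X_k^\top X_k$, $g_k=X_k^\top We_{k+1}$, and
$$
K_k=\{t\in\mathbb T^k:G_kt=0\},\qquad\Gamma_k=\{t\in K_k:g_k\cdot t=0\},\qquad\Gamma_0=\{0\}.
$$
Then $\Gamma_d=\Gamma$. The block form of $G_k$ shows that
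$$
\{t\in K_k:t_k=0\}=\Gamma_{k-1}\times\{0\}. \tag{6}
$$

*Step 1: a uniform estimate.* Let $F_k(t)=\sum_i\|(X_kt)_i\|^2$, the sum being over the rows free at $k+1$. We claim that the event
$$
E_k=\{F_k(t)\ge cn\|t\|^2\text{ for all }t\in\mathbb T^k\}
$$
has probability at least $1-e^{-cn}$.

Fix $t$ with $\|t_j\|\ge1/5$ for some $j$. Each row free at both $j$ and $k+1$ has $\|(X_kt)_i\|\ge1/10$ with probability at least $1/2$, independently of the others. So at least $\alpha n/8$ rows do, except with probability $e^{-cn}$. By (R), we can take a union bound over all such $t$ in the grid of mesh $1/(20N)$, which has $e^{O(d\log d)}$ points.

Moving $t$ to a nearest grid point changes each $(X_kt)_i$ by at most $1/20$. Hence $F_k(t)\ge\alpha n/3200$ whenever $\|t\|\ge1/4$. For $0<\|t\|<1/4$, apply this to $\ell t$ with $\ell=\lceil1/(4\|t\|)\rceil$, and use $F_k(\ell t)\le\ell^2F_k(t)$. This proves the claim.

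On $E_k$ the matrix $X_k$ has no nonzero real null vector, so $G_k$ is invertible and $|K_k|=\det G_k\le N^k$. Also, $G_k$ maps any lift of a nonzero $t\in K_k$ to a nonzero integer vector. Thus $\|t\|\ge1/N$ for such $t$.

*Step 2: a large subgroup has few short elements.* Work on $E_k$, and let $H\subseteq K_k$ be a subgroup of prime order $p>Q$. Put $r=d^{-1/4}$ and $H_r=\{t\in H:\|t\|\le r\}$, viewed as a subset of $[-r,r]^k$. We claim that $|H_r|\le Cd^{-3}p$. Distances in this step are in the supremum norm.

If $H_r$ spans a real space of dimension less than $12$, then its $1/N$-separation and a volume comparison give $|H_r|\le(1+2Nr)^{11}\le N^{12}\le d^{-3}p$.

Otherwise, choose $12$ linearly independent elements of $H_r$. Every point of their span is within $6r$ of the lattice they generate. In the ball of radius $1/4$ of that span, a maximal set with mutual distances greater than $14r$ has at least $(56r)^{-12}$ points. Moving them to the lattice gives as many points, with mutual distances greater than $2r$ and norms at most $1/4+6r$.

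The translates of $H_r$ by these points are disjoint. For $d$ large they lie in $(-1/2,1/2)^k$, so their union projects injectively into $H$. Hence $|H_r|\le(56r)^{12}p$, which proves the claim.

The coins of column $k+1$ are independent of $X_k$. Consequently, on $E_k$,
$$
\mathbb P(H\subseteq\Gamma_k\mid X_k)=\frac1p\sum_{t\in H}\mathbb E[e(g_k\cdot t)\mid X_k]\le\frac1p\sum_{t\in H}e^{-4F_k(t)}\le\frac{|H_r|}p+e^{-cnr^2}\le Cd^{-3}. \tag{7}
$$

*Step 3: induction on the columns.* Let $\mathcal B_k$ be the event that $\Gamma_k$ has an element of prime order greater than $Q$. The event $E_k\setminus\mathcal B_{k-1}$ is determined by $X_k$.

On this event, (6) shows that $t\mapsto t_k$ is injective on $\{t\in K_k:pt=0\}$ for every prime $p>Q$. So $K_k$ has at most one subgroup of each such order. At most $k$ such primes divide $|K_k|\le N^k$. By (7),
$$
\mathbb P(\mathcal B_k\setminus\mathcal B_{k-1})\le Cd^{-2}+e^{-cn}.
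$$
Since $\mathcal B_0$ is empty, summing over $k$ gives $\mathbb P(\mathcal B_d)\to0$. ∎

### A.3 Conclusion of the Proofs

**Proof of Theorem 2.** If $Z_q>0$, then $Z_q\ge\varphi(q)$, where $\varphi$ is Euler's function. Fix an integer $q_0\ge11$. By Lemmas 11 and 12, outside an event of probability at most
$$
\sum_{p>q_0}\frac2{p(p-1)}+o(1)\le\frac2{q_0}+o(1),
$$
the group $\Gamma$ is finite and its order has no prime factor above $q_0$.

In that case, either some element has order in $(q_0,q_0^2]$, or $|\Gamma|=\sum_{q\le q_0}Z_q$. Lemma 10 and Markov's inequality now give
$$
\limsup\mathbb P(|\Gamma|>q_0)\le\frac2{q_0}+\sum_{q>q_0}\frac2{q\varphi(q)}+\frac{2(1+\log q_0)}{q_0}.
$$
Since $\varphi(q)\ge\sqrt{q/2}$, the right-hand side tends to zero as $q_0\to\infty$. ∎

**Proof of Theorem 3.** We have $|\Gamma|\,\Lambda\subseteq G\mathbb Z^d$, so distinct points of $\Lambda$ are at distance at least $\lambda_{\min}(G)/|\Gamma|$. By (2) and Theorem 2, with probability tending to one every $|(G-\bar G)e_j|$ is less than half this distance. Then $Ge_j$ is the unique point of $\Lambda$ nearest to $\bar Ge_j$. ∎

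**Verification of the examples.** We use the classical extraction of a Bernoulli part. A law $(p_a)$ on $\mathbb Z$ dominates the measure $\sum_a\min(p_a,p_{a+\ell})\,\mathrm{Unif}\{a,a+\ell\}$. If its total variation distance from its shift by $\ell$ is at most $1-\alpha'$, it is therefore the law of
$$
a+\ell\eta\varepsilon,\qquad\mathbb P(\eta=1)=\alpha', \tag{8}
$$
with $\varepsilon$ a fair coin independent of $(a,\eta)$.

In Example 1, put $M=1/\delta$ and multiply the data by $M$. The covariance of $P_0$ is at least $I/4$, so a sample of $P_0$ is the sum of a Gaussian vector and an independent $\mathcal N(0,I/4)$ vector. Given the first summand, the rounded coordinates are independent. Each satisfies (8) with $\ell=1$ and $\alpha'=2\Phi(-1)$. This gives H1, and H2 follows from Gaussian tail bounds.

The coordinates of $x$ are i.i.d. and symmetric. They satisfy $|x_j|\le2M|\tilde x_j|$, and $|x_j|\ge M/2$ when $|\tilde x_j|\ge1$. So their standard deviation $s$ lies between $cM$ and $CM$, and $x/s$ is isotropic and uniformly sub-Gaussian. For such vectors, $G/(ns^2)-I$ has operator norm $O(\sqrt{d/n})$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). This gives (2).

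In Example 2, $P$ dominates a constant multiple of the uniform law on $\{0,1\}^{d+1}$, which gives H1. Hypothesis H2 is trivial. With probability tending to one, Hoeffding's inequality bounds the numerator of (2) by $C\sqrt{nd\log d}=o(n)$. The matrix $G$ dominates the centered scatter matrix, whose least eigenvalue is $(1/4+o(1))n$ by the same covariance estimate. ∎

## Appendix B. Proofs of Section 4

**Proof of Proposition 5.** Put $G_-=\sum_{i\ge2}x_ix_i^\top$, $a=G_-^{-1/2}x_1$ and $\ell=|a|^2$. Given $z_1,x_2,\dots,x_n$,
$$
G_-^{1/2}(\hat\beta-\beta_*)\sim\mathcal N\Big(\frac{\zeta_1a}{1+\ell},\ (I+aa^\top)^{-2}\Big).
$$
Averaged over $\zeta_1$, the Kullback–Leibler divergence of this law from $\mathcal N(0,I)$ is
$$
\log(1+\ell)-\frac\ell{2(1+\ell)}\le\frac\ell2 .
$$
Since $z_1$ is independent of $x_2,\dots,x_n$, we get $I(\hat\beta;z_1)\le I(\hat\beta;z_1\mid x_2,\dots,x_n)\le\mathbb E\ell/2$. The mean of the inverse Wishart law gives $\mathbb E\ell=d/(n-d-2)$, and (1) concludes. ∎

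We now work with the integer data of Example 1, keeping the notation $M$ and $s$. Let $S_m$ be the pair $(G,b)$ computed from $m$ samples, and put
$$
D=\binom d2,\qquad\mu=\sqrt{D/n}\sim\frac d{\sqrt{2n}} .
$$

### B.1 The Information in the Normal Equations

Fix $k<d$ and a sample size $m$ with $d^{3/2}/2\le m\le d^A$. Let $r_1,\dots,r_m\in\mathbb Z^k$ be the rows of $X_k$, and let $\omega_1,\dots,\omega_m$ be the entries of column $k+1$. Then $g_k=\sum_i\omega_ir_i$. Let $g_k'=\sum_i\omega_i'r_i$, where the $\omega'_i$ are independent copies of the $\omega_i$. Put $\sigma^2=ms^4$, and let $f$ be the density of $\mathcal N(0,\sigma^2I_k)$.

**Lemma 13 (Local bound).** *Uniformly in $k$, $m$ and $v\in\mathbb Z^k$ with $|v|\le\sigma\sqrt d\log d$,*
$$
\mathbb P(g_k=g'_k=v)\le e^{o(d)}f(v)^2 .
$$

*Proof.* The vector $Y=(\omega r,\omega'r)/s^2$ is centered and isotropic. Its one-dimensional marginals are sums of two products of sub-Gaussian variables, so they are uniformly sub-exponential. Hence $\chi(\xi)=\mathbb Ee^{\xi\cdot Y}$ satisfies, for complex $\xi$ with $|\xi|\le c$,
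$$
\log\chi(\xi)=\tfrac12\,\xi\cdot\xi+O(|\xi|^3). \tag{9}
$$

We next show that
$$
|\chi(it)|\le1-c\min(1,|t|^2)\qquad\text{on }\mathcal Q=[-\pi s^2,\pi s^2]^{2k}. \tag{10}
$$
Let $\psi(a)=\mathbb E\,e(a\omega)$. For each integer $1\le\ell\le M$, the variable $\omega$ satisfies (8) with $\alpha'=1/2$, because the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(1,1)$ is less than $1/2$. Thus
$$
|\psi(a)|\le1-2\|\ell a\|^2\le1-\pi^{-2}(1-\cos2\pi\ell a).
$$
Write $t=2\pi s^2(w,w')$, and assume by symmetry that $|w|\ge|w'|$. For all integers $1\le\ell,\ell'\le M$,
$$
1-|\chi(it)|\ge1-\mathbb E|\psi(w\cdot r)|\ge\pi^{-2}\Big(1-\prod_j|\psi(\ell w_j)|\Big)\ge\pi^{-2}\Big(1-e^{-2\sum_j\|\ell\ell'w_j\|^2}\Big).
$$
Choose $\ell,\ell'$ to be powers of two whose product is as large as possible subject to $\ell\ell'\max_j|w_j|\le1/2$. Then either $\ell\ell'\ge M^2/4$ or $\ell\ell'\max_j|w_j|>1/4$. The last sum is therefore at least $\min(1,M^4|w|^2)/16$, which proves (10).

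Put $\theta=(v,v)/(ms^2)$, so that $|\theta|\le\sqrt{2d/m}\,\log d$. Fourier inversion after exponential tilting gives
$$
\mathbb P(g_k=g_k'=v)\le(2\pi s^2)^{-2k}e^{-m|\theta|^2}\int_{\mathcal Q}|\chi(\theta+it)|^m\,dt .
$$
Let $\rho=1/\log d$. By (9), the region $|t|\le\rho$ contributes at most
$$
(2\pi ms^4)^{-k}(1-C\rho)^{-k}\exp\big(-m|\theta|^2/2+Cm|\theta|^3\big)=e^{o(d)}f(v)^2 .
$$
On the rest of $\mathcal Q$, (10) gives $|\chi(\theta+it)|\le|\chi(it)|+C|\theta|\le1-c\rho^2$. That region contributes at most $e^{-cm\rho^2}$, which is negligible since $f(v)^2\ge e^{-Cd\log^2d}$. ∎

**Lemma 14.** *If $d^{3/2}\le n\le d^A$, then $I(S_n;z_1)\le(1+o(1))\,\mu^2/2$.*

*Proof.* Let $\mathsf H$ denote Shannon entropy. We first show that, uniformly for $n/2\le m\le n$,
$$
\mathsf H(S_m)=\frac D2\log(2\pi e\,ms^4)+o(d^2). \tag{11}
$$

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$, as one sees by adding an independent uniform variable on $[0,1]$. The $D$ entries of $G$ above the diagonal have variance $ms^4$. The other $2d$ coordinates of $S_m$ contribute $O(d\log d)$. This gives the upper bound in (11).

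For the lower bound, $g_1,\dots,g_{k-1}$ are functions of $X_k$, so $\mathsf H(S_m)\ge\sum_{k<d}\mathsf H(g_k\mid X_k)$. Let $p(\cdot\mid X_k)$ be the conditional mass function of $g_k$, and put $U=p(g_k\mid X_k)/f(g_k)$. Since $\mathbb E|g_k|^2=k\sigma^2$,
$$
\mathsf H(g_k\mid X_k)=\frac k2\log(2\pi e\sigma^2)-\mathbb E\log U .
$$
Let $E$ be the event $|g_k|\le\sigma\sqrt d\log d$. By Lemma 13,
$$
\mathbb E[U1_E]=\sum_{|v|\le\sigma\sqrt d\log d}\frac{\mathbb P(g_k=g'_k=v)}{f(v)}\le e^{o(d)}\sum_{v\in\mathbb Z^k}f(v)\le e^{o(d)}(1+1/\sigma)^k .
$$
Jensen's inequality then gives $\mathbb E[1_E\log U]\le\log(1+\mathbb E[U1_E])=o(d)$. Outside $E$,
$$
\log U\le-\log f(g_k)\le\frac{C|g_k|^2}{\sigma^2}\le\frac{C|g_k|^4}{\sigma^4\,d\log^2d}.
$$
As $\mathbb E|g_k|^4\le Cd^2\sigma^4$, this part also contributes at most $o(d)$. Summing over $k$ proves (11).

Finally, $I(S_m;z_1)=\mathsf H(S_m)-\mathsf H(S_{m-1})$, and this quantity is nonincreasing in $m$ by data processing. Fix $\epsilon\in(0,1/2)$ and take $m=\lceil(1-\epsilon)n\rceil$. Then
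$$
I(S_n;z_1)\le\frac{\mathsf H(S_n)-\mathsf H(S_m)}{n-m}=\frac D{2n}\Big(\frac{-\log(1-\epsilon)}\epsilon+o(1)\Big).
$$
Letting $\epsilon\to0$ concludes. ∎

### B.2 Proof of Theorem 6

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(S_n,z_0)$ and $(S_n,z_1)$. Passing to a subsequence, we may assume that $\mu\to\mu_*\in[0,\infty]$.

*Step 1: the test statistic.* For a test point with features $x$, define
$$
h(x,x')=s^{-4}\sum_{j<k}x_jx_kx'_jx'_k,\qquad T=\frac1{s^4\sqrt{nD}}\sum_{j<k}G_{jk}x_jx_k=\frac1{\sqrt{nD}}\sum_{i=1}^nh(x,x_i).
$$
Put $V=h(x,x)$. Since $2s^4V=(\sum_jx_j^2)^2-\sum_jx_j^4$, we have $V/D\to1$ in probability.

Given $x$, and for an independent $x'$, the variable $h(x,x')$ is centered with variance $V$. Its fourth moment is at most $CV^2$ by Bonami's lemma. That lemma states that $\mathbb Eg^4\le C(\mathbb Eg^2)^2$ for multilinear quadratic polynomials $g$ in independent symmetric variables of bounded kurtosis (O'Donnell, 2014, Section 9.1).

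The Berry–Esseen theorem therefore applies conditionally on $x$, with error $O(n^{-1/2})$ whenever $V>0$. If $V=0$, then $T=0$ under both laws. Under $\mathbb P_1$, one summand of $\sum_ih(x,x_i)$ equals $V$. We obtain
$$
T\Rightarrow\mathcal N(0,1)\text{ under }\mathbb P_0,\qquad T-\mu V/D\Rightarrow\mathcal N(0,1)\text{ under }\mathbb P_1, \tag{12}
$$
and, for $d$ large,
$$
\mathbb P_1(T>0)-\mathbb P_0(T>0)\ge\mathbb E\,\Phi\big(\sqrt{V/n}\big)-\tfrac12-Cn^{-1/2}\ge c\min(1,\mu). \tag{13}
$$

*Step 2: the upper bound in (3).* The attacker computes $\hat G$ from $\hat\beta$ and evaluates $T$ with $\hat G$ in place of $G$. By Theorem 3, this changes both error probabilities by $o(1)$.

If $0<\mu_*<\infty$, then by (12) the threshold $\mu_*/2+\log\gamma/\mu_*$ gives $\limsup\mathrm{Sec}_{\gamma,n}\le\Psi_\gamma(\mu_*)$. If $\mu_*=\infty$, the threshold $\mu/2$ makes both errors tend to zero. If $\mu_*=0$, the bound is trivial.

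*Step 3: the lower bound in (3).* We may assume $\mu_*<\infty$ and give the attacker all of $S_n$. By Lemma 14, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mu_*^2/2+o(1)$.

Fix $\epsilon>0$. Choose a finite partition of $\mathbb R$ into nondegenerate intervals on which the divergence of $\mathcal N(\mu_*,1)$ from $\mathcal N(0,1)$ is at least $\mu_*^2/2-\epsilon$. Let $J$ be the interval containing $T$. Let $\mathbb P'$ give $J$ its law under $\mathbb P_1$, and agree with $\mathbb P_0$ conditionally on $J$. The chain rule and (12) give
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P')=\mathrm{KL}(\mathbb P_1\|\mathbb P_0)-\mathrm{KL}(\mathbb P_1^J\|\mathbb P_0^J)\le\epsilon+o(1).
$$

The statistic $J$ is sufficient for testing $\mathbb P_0$ against $\mathbb P'$. Its two laws converge to those of the partitioned Gaussians, and partitioning cannot make the Gaussian testing problem easier. Pinsker's inequality lets us replace $\mathbb P'$ by $\mathbb P_1$, and yields
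$$
\liminf\mathrm{Sec}_{\gamma,n}\ge\Psi_\gamma(\mu_*)-\frac{\sqrt{\epsilon/2}}{\min(1,\gamma)} .
$$
Letting $\epsilon\to0$ proves (3).

*Step 4: proof of (4).* The upper bound is trivial for $n<d^2$. Otherwise it follows from (1) and Lemma 14, for every function of $S_n$.

For the lower bound, we must show that reconstruction failures are negligible even when $\mu$ is small. For a matrix $B$, put $q_B(x)=\sum_{j<k}B_{jk}x_jx_k$ and
$$
R(B)=\frac1n\sum_{i=1}^n1\{q_B(x_i)>0\}-P(q_B>0).
$$
By symmetry, the attack $1\{q_{\hat G}(x)>0\}$ has advantage $\mathbb ER(\hat G)$. By (13), $\mathbb ER(G)\ge c\min(1,\mu)$.

The sets $\{q_B>0\}$ have VC dimension at most $D$, so $\mathbb E\sup_B|R(B)|\le C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). By bounded differences, this supremum has variance at most $1/n$. Hence $\mathbb E\sup_BR(B)^2\le C\min(1,\mu^2)$. The Cauchy–Schwarz inequality and Theorem 3 give
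$$
|\mathbb ER(\hat G)-\mathbb ER(G)|\le C\min(1,\mu)\sqrt{\mathbb P(\hat G\ne G)}=o(\min(1,\mu)),
$$
which completes the proof. ∎

### B.3 Proof of Proposition 9

With probability tending to one, $0<\det G\le N^d$, so the coefficients are fractions with denominators at most $N^d$. Distinct fractions of this kind differ by at least $N^{-2d}$. Rounding to more than $2d\log_2N$ binary places therefore still determines $\hat\beta$. The proof of Theorem 6 uses only that the output is a function of $S_n$ from which $G$ can be recovered with probability tending to one, so it applies unchanged.

For the converse, independence and symmetry give
$$
n\,I(\hat\theta;z_1)\le I(\hat\theta;z_1,\dots,z_n)\le\kappa d\log2,
$$
and (1) concludes. ∎
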